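# A Short Proof of the Inapproximability of Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rubinstein proved that, for some constant $\epsilon>0$, computing an $\epsilon$-approximate Nash equilibrium is PPAD-complete in bipartite polymatrix games of degree 3 with two actions per player. We give a short proof, with $\epsilon=1/64$ for payoffs in $[0,1]$, directly from EndOfTheLine.

The reduction consists of four feedback equations in three-valued logic around one copy of the successor circuit and one copy of the predecessor circuit. It has linear size. It needs no hard Brouwer function or Sperner labeling, and no sampling, averaging, or sorting.

## 1 Introduction

Every finite game has a Nash equilibrium, but computing one is PPAD-hard [DGP09, CDT09]. Rubinstein [Rub18] showed that, with many players, the problem stays hard when a constant additive error is allowed. His games satisfy two restrictions at once.

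**Polymatrix games** The players are the vertices of a graph, and each edge carries a two-player game. A player chooses one action for all her edges and collects the sum of their payoffs.

**Bounded degree** The graph is bipartite and has degree 3, meaning that no player has more than three neighbors.

The proofs of this theorem that we know have two substantial parts. The first embeds the paths of an EndOfTheLine instance in a Brouwer function or a Sperner labeling. The second evaluates that object with gates that sometimes fail, by making several evaluations and combining the answers. We replace both parts by one small circuit, whose analysis takes less than a page.

### Our results

Write $m=n+|S|+|P|$ for the size of an EndOfTheLine instance with circuits $S,P$ on $n$ bits, where $|\cdot|$ counts gates. We prove the main theorem of [Rub18] in the following form.

**Theorem 1.** *Fix $0<\epsilon\le 1/64$. Computing an $\epsilon$-approximate Nash equilibrium is* PPAD*-complete for bipartite polymatrix games of degree 3 with two actions per player and total payoffs in $[0,1]$. The reduction from* EndOfTheLine *uses $O(m)$ players.*

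Hardness is proved from the definition of EndOfTheLine and uses no other result. We describe the game through a *ternary circuit* (Section 3.2), a slight variant of a Pure-Circuit instance of Deligkas, Fearnley, Hollender, and Melissourgos [DFHM24]. The new step is the following.

**Theorem 2** (Ternary circuit)**.** *Given an* EndOfTheLine *instance, one can build in polynomial time a ternary circuit with $O(m)$ gates and two vectors of nodes $x,y$ such that, in every solution of the circuit, $x$ or $y$ solves the instance.*

This also reproves the hardness of Pure-Circuit, on which many later results rest.

**Corollary 1** (Pure-Circuit)**.** EndOfTheLine *reduces in polynomial time to* Pure-Circuit *with $O(m)$ gates.*

### 1.1 Related works

**The original proof** Rubinstein [Rub18] embeds the lines in a hypercube and surrounds them with the displacement field of Hirsch, Papadimitriou, and Vavasis [HPV89]. He computes this field using approximate multiplication, division, and interpolation, and averages it over sample points. Further reductions bound the fan-out and pass from well-supported to approximate equilibria.

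**The Pure-Circuit proof** The closest work, and the simplest earlier proof we know, is [DFHM24]. It starts from StrongSperner on a grid $[M]^N$, evaluates $3NM^2$ copies of the labeling circuit, sorts the answers with sorting networks, and feeds selected outputs back.

That proof imports the hardness of StrongSperner from [DSZ21], where it is derived from the Brouwer function of [Rub16]. An alternative noted in [DFHM24] is the planar embedding of [CD09] followed by the snake embedding of [CDT09]. The recent parsimonious reduction of [GGH26] also takes this second route.

Section 4 replaces the whole chain from EndOfTheLine to Pure-Circuit, including the imported part. We do not optimize $\epsilon$, and [DFHM24] obtain larger constants.

**Borrowed ideas** The three-valued gates, their use for fan-out, and their simulation by threshold players are adapted from [DFHM24]. The logic goes back to Kleene [Kle52]. Following a line with two registers, by alternately computing and copying, appears in [Rub18, Section 4.1]. Our if-else is the classical hazard-free multiplexer [Huf57, IKL+19], and thermometer codes with an undetermined bit are used in [FFL18]. The picture in Section 2 is inspired by Browder's theorem on fixed points that depend on a parameter [Bro60], which [GPS13] study computationally. Our contribution is the feedback system (1)–(4) and its analysis.

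**PCP for PPAD** Babichenko, Papadimitriou, and Rubinstein [BPR16] conjectured that hardness survives when a constant fraction of the gates may fail, and a proof is announced in [OAI26]. We do not address that stronger statement.

## 2 Proof overview

Section 4 reduces EndOfTheLine to a ternary circuit. Section 5 removes fan-out, and Section 6 replaces each node by two players. The last two steps are routine. This section gives intuition for the first, and the proofs do not depend on it.

The circuit has two $n$-bit registers $x,y$ and two control nodes $t,b$. Picture $t$ and $b$ as numbers in $[0,1]$. We compare $t$ with six increasing thresholds. For now, treat $t$ as a parameter and ask where the rest of the circuit can be at rest.

**A loop** The node $b$ is a latch: it copies its own rounded value. It can therefore rest low, high, or balanced at its rounding threshold. We force it low unless $t$ is between the second and sixth thresholds. At those two thresholds the high and balanced states join, forming a loop in the $(t,b)$-plane.

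To the left of the fourth threshold, $x$ holds its value and $y$ is computed from it. To the right, the roles are exchanged. The registers are related by $S$ and $P$ when $b$ is high, and by equality otherwise. One trip around the loop thus advances one step along a line:

| Part of the loop | Register that holds its value | Contents of $(x,y)$ |
|---|---|---|
| left side, $b$ rises | $x$ | $(u,u)\to(u,S(u))$ |
| $b$ high, $t$ rises | first $x$, then $y$ | $(u,S(u))$ |
| right side, $b$ falls | $y$ | $(u,S(u))\to(S(u),S(u))$ |
| $b$ balanced, $t$ falls | first $y$, then $x$ | $(S(u),S(u))$ |

A register may contain garbage while it is being overwritten, because only the other register matters then. This is why no averaging is needed.

**Pushing the parameter** For $x=0^n$ we keep $b$ high all the way down to $t=0$, where we also reset $x$ to $0^n$. So the only rest state at $t=0$ is the start of the known line. At $t=1$ the latch is low, and no rest state lies on a line.

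Now let the circuit control $t$, pushing it to 1 if the state is on a line and to 0 otherwise. Neither extreme is consistent, so the test for being on a line must be undecided. For a state at rest, this happens only where a line breaks off. The many other rest states, such as those with garbage in both registers, simply fail the test. This is why no displacement field around the lines is needed.

## 3 Preliminaries

Boolean circuits use $\neg$ gates and two-input $\wedge,\vee$ gates. The class PPAD consists of the total search problems that reduce in polynomial time to the following one [Pap94, DGP09].

**Definition 1** (EndOfTheLine)**.** The input is a pair of Boolean circuits $S,P\colon\{0,1\}^n\to\{0,1\}^n$ with $P(0^n)=0^n\ne S(0^n)$. A solution is a string $u$ with $P(S(u))\ne u$, or a string $u\ne0^n$ with $S(P(u))\ne u$.

### 3.1 Approximate Nash equilibrium

A profile of mixed strategies is an *$\epsilon$-approximate Nash equilibrium* ($\epsilon$-ANE) if no player can raise her expected payoff by more than $\epsilon$ by deviating. With two actions, her largest possible gain is the probability of her worse action times the gap between the expected payoffs of the two actions.

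### 3.2 Ternary circuits

**Definition 2.** A *ternary circuit* consists of nodes and gates, with each node an output of exactly one gate. Cycles are allowed. A *solution* gives each node a value in $\{0,1,\bot\}$ subject to the constraints below. The values 0 and 1 are called *pure*.

| Gate (inputs; outputs) | Constraints |
|---|---|
| $\mathrm{NOR}(u,v;\,w)$ | If $u=1$ or $v=1$, then $w=0$. If $u=v=0$, then $w=1$. |
| $\mathrm{SPLIT}(u;\,v,w)$ | If $u$ is pure, then $v=w=u$. In every case, $v=1$ or $w=0$. |

The two inputs of a NOR gate may be the same node.

We use the same letter for a node and its value. Note that $u\neq0$ means $u\in\{1,\bot\}$. A vector is pure if all its entries are.

Pure-Circuit [DFHM24] differs in two details. The three nodes of a gate must be distinct. Also, SPLIT is replaced by PURIFY, whose second constraint asks only that one of the outputs be pure.

We build $\neg u$ as the NOR of $u$ with itself, $u\vee v$ as the negated NOR of $u$ and $v$, and $u\wedge v$ as the NOR of $\neg u$ and $\neg v$. Two rules follow, and we use them throughout:

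- An acyclic Boolean circuit with pure inputs has the correct pure outputs.
- A conjunction with an input equal to 0 is 0, and a disjunction with an input equal to 1 is 1, whatever the other inputs are.

Brackets, as in $[u=v]$, denote the output of a linear-size Boolean circuit that tests the condition. We assume nothing about this output unless the inputs are pure.

## 4 From EndOfTheLine to ternary circuits

In this section we prove Theorem 2. All statements about values refer to an arbitrary solution of the circuit.

### 4.1 Subroutines

*Claim* 1 (Thermometer). From a node $u$, using $k-1$ SPLIT gates, we can produce nodes $u_1,\dots,u_k$ such that:

- if $u$ is pure, then every $u_j$ equals $u$;
- for all $i<j$, we have $u_i=1$ or $u_j=0$.

*Proof.* Start with the one-element list $u$, and repeatedly replace the last node of the list by the two outputs of a SPLIT gate applied to it. The first property is clear. For the second, the new pair satisfies it by definition. If an earlier node is not 1, then the replaced node is 0 by induction, and so are both new nodes. □

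Thus $u_j\ne0$ forces all earlier nodes to be 1, and $u_j\neq1$ forces all later nodes to be 0.

*Claim* 2 (Read). From a vector $z$ of $n$ nodes, using $O(n)$ gates, we can produce a vector $\hat z$ and a node $\mathrm{ok}(z)$ such that:

- if $z$ is pure, then $\hat z=z$ and $\mathrm{ok}(z)=1$;
- if $\mathrm{ok}(z)\ne0$, then $\hat z$ is pure.

*Proof.* For each entry $u$ of $z$, take a thermometer $u_1,u_2,u_3$, and let $u_2$ be the corresponding entry of $\hat z$. Let $\mathrm{ok}(z)$ be the conjunction of the $n$ clauses $\neg u_1\vee u_3$. If $u$ is pure, then $u_2=u$ and its clause is 1. If $u_2=\bot$, then $u_1=1$ and $u_3=0$, so its clause is 0. □

*Claim* 3 (If-Else). Let $\mathrm{If}(c;u,v)=(c\wedge u)\vee(\neg c\wedge v)\vee(u\wedge v)$, and let $a\in\{0,1\}$. The output is $a$ in each of these cases: $c=1$ and $u=a$; $c=0$ and $v=a$; $u=v=a$.

*Proof.* In each case, one of the three terms is 1 if $a=1$, and all three are 0 if $a=0$. □

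### 4.2 Construction

Create vectors $x,y$ of $n$ nodes each, and nodes $t,b$. Attach thermometers $t_1,\dots,t_6$ to $t$ and $b_1,b_2,b_3$ to $b$, and apply Claim 2 to $x$ and $y$.

Let $S^1=S$ and $P^1=P$, and let $S^0$ and $P^0$ be the identity. With ordinary Boolean circuits, compute

$$s=S^{b_3}(\hat x),\qquad p=P^{b_3}(\hat y),\qquad X=\mathrm{ok}(x),\qquad Y=\mathrm{ok}(y)\wedge[\hat y\ne0^n].$$

Next compute three tests, for the left, middle, and right parts of the loop:

$$L=X\wedge\neg t_3,\qquad M=X\wedge Y\wedge[s=\hat y]\wedge[p=\hat x],\qquad R=Y\wedge t_5 .$$

Finally, close the cycles by making $x,y,b,t$ the output nodes of the following formulas. The first two are applied coordinatewise.

$$x\ \leftarrow\ t_1\wedge \mathrm{If}(t_4;\,p,\,\hat x)\tag{1}$$

$$y\ \leftarrow\ \mathrm{If}(t_4;\,\hat y,\,s)\tag{2}$$

$$b\ \leftarrow\ \neg t_6\wedge\big([\hat x=0^n]\vee(t_2\wedge b_2)\big)\tag{3}$$

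$$t\ \leftarrow\ b_1\wedge(L\vee M\vee R)\tag{4}$$

This is the entire circuit, and it has $O(m)$ gates.

### 4.3 Structure of a solution

**Fact 1.** *The following hold.*

1. *If $X\ne0$, then $\hat x$ is pure. If $x$ is pure, then $X=1$.*
2. *If $Y\neq0$, then $\hat y$ is pure and nonzero. If $y$ is pure and nonzero, then $Y=1$.*
3. *If $x,y,b_3$ are pure, $y\ne0^n$, $y=S^{b_3}(x)$, and $x=P^{b_3}(y)$, then $M=1$.*
4. *If $t_2=1$, $t_6=0$, and $b_3\ne0$, then $b_3=1$.*

*Proof.* The first three items follow from Claim 2. For the fourth, $b_3\neq0$ gives $b_2=1$. Then (3) gives $b=1$, and hence $b_3=1$. □

*Claim* 4. We have $t=\bot$. Consequently $b\ne0$, and $L,M,R$ are not all 0.

*Proof.* If $t=1$, then $t_6=1$, so $b=0$ and $b_1=0$. Now (4) gives $t=0$, a contradiction.

If $t=0$, then every $t_j$ is 0, and (1) gives $x=0^n$. Hence $\hat x=0^n$ and $L=1$. Also (3) gives $b=1$, so $b_1=1$. Now (4) gives $t=1$, a contradiction.

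Either $b=0$ or $L=M=R=0$ would force $t=0$ in (4), so neither occurs. □

Next we show that one of the registers holds a vertex and controls the other.

*Claim* 5. At least one of the following holds.

- **(a)** $t_6=0$, $x$ is pure, and if $b_3$ is pure then $y=S^{b_3}(x)$.
- **(b)** $t_2=1$, $y$ is pure and nonzero, and if $b_3$ is pure then $x=P^{b_3}(y)$.

*Proof.* We consider the three values of $t_4$, using Claim 4 each time.

*Case $t_4=0$.* Here $t_5=t_6=0$, so $R=0$. Thus $L\ne0$ or $M\ne0$. Either way $X\ne0$, so $\hat x$ is pure. If $\hat x=0^n$, then (1) gives $x=\hat x$. Otherwise, (3) and $b\neq0$ imply $t_2\ne0$, so $t_1=1$, and again (1) gives $x=\hat x$. If $b_3$ is pure, then so is $s$, and (2) gives $y=s$. This proves (a).

*Case $t_4=1$.* Here $t_1=t_2=t_3=1$, so $L=0$. Thus $M\ne0$ or $R\ne0$. Either way $Y\neq0$, so $\hat y$ is pure and nonzero, and (2) gives $y=\hat y$. If $b_3$ is pure, then so is $p$, and (1) gives $x=p$. This proves (b).

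*Case $t_4=\bot$.* Here $t_1=t_2=t_3=1$ and $t_5=t_6=0$. So $L=R=0$, and $M\ne0$. Hence $\hat x$ and $\hat y$ are pure, and $b_3$ is pure by Fact 1(4). The two equality tests in $M$ therefore have pure inputs. Neither test is 0, so $s=\hat y$ and $p=\hat x$. By the last case of Claim 3, (1) and (2) give $x=\hat x$ and $y=s$. This proves (a). □

*Claim* 6. We have $b_3\ne0$.

*Proof.* Suppose $b_3=0$. By Claim 5, $x$ and $y$ are pure and equal. They are also nonzero. This is part of (b), and under (a), $x=0^n$ would give $b=1$ by (3), and so $b_3=1$. By Fact 1(3), $M=1$.

Since $\hat x=x\ne0^n$ and $b\ne0$, (3) implies $b_2\ne0$, so $b_1=1$. Now (4) gives $t=1$, contradicting Claim 4. □

### 4.4 Completing the proof

*Proof of Theorem 2.* Claim 6 gives $b_1=1$. Since $t\ne1$, (4) shows that none of $L,M,R$ equals 1.

Under (a) we have $X=1$, so $L\ne1$ forces $t_3\neq0$, and hence $t_2=1$. Under (b) we have $Y=1$, so $R\ne1$ forces $t_5\ne1$, and hence $t_6=0$. In both cases, then, $t_2=1$ and $t_6=0$. Fact 1(4) gives $b_3=1$, so both registers are pure by Claim 5.

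Since $M\ne1$, Fact 1(3) shows that at least one of the statements

$$y\ne0^n,\qquad y=S(x),\qquad x=P(y)$$

is false. The last two together imply the first, because $S(P(0^n))=S(0^n)\ne0^n$. So one of the last two is false.

Under (a), $y=S(x)$ is true, and therefore $P(S(x))\ne x$. Under (b), $x=P(y)$ is true, and therefore $S(P(y))\ne y$, with $y\neq0^n$. Thus $x$ or $y$ solves the instance. □

*Proof of Corollary 1.* Replace each $\mathrm{SPLIT}(u;v,w)$ by $\mathrm{PURIFY}(u;a,a')$ followed by $v\leftarrow a\vee a'$ and $w\leftarrow a\wedge a'$. A pure input is still copied. One of $a,a'$ is always pure, so $v=1$ or $w=0$.

Then replace each NOR gate with a repeated input $u$ by the NOR of the two outputs of a new PURIFY gate on $u$. No gate in the construction reads its own output, so every gate now has three distinct nodes. □

## 5 Ternary circuits with fan-out 1

A circuit has *fan-out 1* if each node occurs at most once as a gate input.

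**Lemma 1.** *(Essentially [DFHM24]) Theorem 2 holds with a circuit of fan-out 1.*

*Proof.* For each node $u$ that occurs $k\ge2$ times as an input, attach a new thermometer $u_1,\dots,u_k$, and replace the $j$-th occurrence by $u_j$. The result has fan-out 1 and $O(m)$ gates.

Each constraint in Definition 2 either concerns only outputs, or is triggered by pure values of inputs. Thermometers copy pure values. Hence every solution of the new circuit restricts to a solution of the old one. □

## 6 From ternary circuits to $\epsilon$-ANE

**Lemma 2.** *From a ternary circuit with $N$ nodes and fan-out 1, one can build in polynomial time a bipartite polymatrix game of degree 3, with $2N$ players, two actions each, and total payoffs in $[0,1]$, such that every $(1/64)$-ANE rounds to a solution of the circuit.*

*Proof.* For each node $w$, create players $w$ and $w'$ with actions 0 and 1. Let $q_i$ be the probability that player $i$ plays 1. The expected payoffs are as follows.

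| Player | Action 0 | Action 1 |
|---|---|---|
| $w'$, for any node $w$ | $1/2$ | $q_w$ |
| $w$, in $\mathrm{NOR}(u,v;w)$ | $(q_{u'}+q_{v'})/2$ | $1/4$ |
| $v$, in $\mathrm{SPLIT}(u;v,w)$ | $1/4$ | $q_{u'}$ |
| $w$, in $\mathrm{SPLIT}(u;v,w)$ | $3/4$ | $q_{u'}$ |

Join each player to the players who appear in her payoffs. Every entry is a sum of terms that each depend linearly on one neighbor, or is a constant, which can be paid on any one edge. So this is a polymatrix game, with payoffs in $[0,1]$.

Every edge joins a primed player to an unprimed one. Player $w$ is adjacent to $w'$ and to at most two primed inputs of her gate. Player $w'$ is adjacent to $w$ and to at most two outputs of the gate, if any, that reads $w$. So the graph is bipartite of degree 3.

Given a $(1/64)$-ANE, assign player $i$ the value 0 if $q_i\le1/8$, the value 1 if $q_i\ge7/8$, and $\bot$ otherwise. If action $a$ is better than the other action by at least $1/8$, then the other action has probability at most $1/8$, so the player has value $a$. In particular, if $w$ has a pure value, then $w'$ has the same value.

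We check that the values of the unprimed players satisfy the gates.

- **NOR.** If $u=v=0$, then action 0 pays $w$ at most $1/8$, so $w=1$. If $u=1$ or $v=1$, it pays at least $7/16$, so $w=0$.
- **SPLIT.** If $u=0$, then $q_{u'}\le1/8$, so $v=w=0$. If $u=1$, then $q_{u'}\ge7/8$, so $v=w=1$. In every case, either $q_{u'}\ge1/2$ and $v=1$, or $q_{u'}<1/2$ and $w=0$. □

*Proof of Theorem 1.* For $\epsilon\le1/64$, every $\epsilon$-ANE is a $(1/64)$-ANE. Hardness and the size bound therefore follow from Lemmas 1 and 2.

Membership in PPAD is standard [DGP09], and we recall the argument. Suppose an instance specifies a map $F\colon[0,1]^d\to[0,1]^d$ that is computable in polynomial time and $O(1)$-Lipschitz in the max-norm. Then finding $q$ with $\|F(q)-q\|_\infty\le\epsilon$ is in PPAD [Pap94, EY10].

Let $\Delta_i(q)\in[-1,1]$ be player $i$'s expected payoff from action 1 minus that from action 0. Let $F_i(q)$ be $q_i+\Delta_i(q)$ truncated to $[0,1]$. This map is $O(1)$-Lipschitz because the degree is bounded. If $\Delta_i\ge0$, the largest gain available to player $i$ is

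$$(1-q_i)\Delta_i\ \le\ \min\{1-q_i,\Delta_i\}\ =\ |F_i(q)-q_i|.$$

The case $\Delta_i<0$ is symmetric. So every $q$ with $\|F(q)-q\|_\infty\le\epsilon$ is an $\epsilon$-ANE. □
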